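# Near-Tight Streaming Bounds at Every Accuracy for Constant-Depth Formulas of Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to factors polylogarithmic in the dimension $N$, the cost of $(1\pm\epsilon)$-approximating any norm computed by a constant-depth read-once formula of symmetric norms. Every gate may carry a different norm. The result holds for all $0<\epsilon\le 1/2$ and loses no power of $1/\epsilon$. An explicit parameter $\Lambda(\epsilon)$, which involves only the values of the gates on $0/1$ vectors, gives the optimal dimension of a linear sketch. For integer entries bounded by $M\ge(20N)^4$, the one-way communication complexity and the space of the best (non-uniform) one-pass turnstile algorithm are both $\Lambda(\epsilon)\log M$.

Hence, up to polylogarithmic factors, accuracy $\epsilon$ never costs more than $\epsilon^{-2}$ times constant accuracy for these norms. As special cases we obtain the dependence on $\epsilon$ for every symmetric norm and for every mixed norm $\ell_p(\ell_q)$ with $p,q\ge1$, where exponents of $1/\epsilon$ strictly between $0$ and $2$ occur. We also raise the lower bound for $\ell_2(\ell_0)$ on $n$ rows from $\sqrt n/\epsilon$ to a nearly optimal $\sqrt n/\epsilon^2$, given $\mathrm{poly}(n/\epsilon)$ columns.

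## 1 Introduction

A turnstile stream presents a vector $x\in\{-M,\dots,M\}^N$ as a sequence of integer increments and decrements. An algorithm reads the sequence once and must report $(1\pm\epsilon)\|x\|$ for a given norm. The usual method is to store a linear sketch $Ax$, where $A$ is a random matrix with few rows.

For $\ell_p$ with $p>2$, the price of accuracy is well understood. Li and Woodruff [LW13] proved lower bounds of $\Omega(N^{1-2/p}\epsilon^{-2}\log M)$ bits and $\Omega(N^{1-2/p}\epsilon^{-2})$ rows for $\epsilon\ge N^{-1/p}$. Ganguly's algorithm [Gan15] matches both once $\epsilon$ is polylogarithmically small. Li and Woodruff expected their method to sharpen the dependence on $\epsilon$ elsewhere, and they applied it to mixed norms.

The general results for other norms, however, leave a gap of $\mathrm{poly}(1/\epsilon)$. This is true of the characterization of symmetric norms [BBC+17] and of the bounds for mixed norms [JW09, AKO11]. For compositions of different symmetric norms, we know of no characterization even at constant accuracy. We give one that holds at every accuracy. Table 1 lists some consequences.

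| Norm | Earlier bounds | This paper |
|---|---|---|
| Symmetric | $\Omega(\mathrm{mmc}^2)$ and $\mathrm{mmc}^2\,\mathrm{poly}(1/\epsilon)$ [BBC+17] | Corollary 2(a) |
| Top-$k$ | $(N/k)\,\mathrm{poly}(1/\epsilon)$ [BBC+17]; see also [LNW26] | $\min\{N,\ N/(k\epsilon^2)\}$ |
| $\ell_p(\ell_q)$, $p,q\ge1$ | Tight up to $\mathrm{poly}(1/\epsilon)$ [JW09, AKO11]; lower bound with $\epsilon^{-2}$ for $p,q\ge2$ [LW13] | Corollary 2(b) |
| $\ell_2(\ell_0)$ | $\Omega(\sqrt n/\epsilon)$ [LW13]; $\sqrt n\,\mathrm{poly}(1/\epsilon)$ [CM05] | $\sqrt n/\epsilon^2$, given $\mathrm{poly}(n/\epsilon)$ columns |
| Constant-depth formulas | | Theorem 1 |

Table 1: Logarithmic factors are omitted. Here mmc is the maximum modulus of concentration of [BBC+17], and $n$ is the number of rows of the input matrix.

A norm is *symmetric* if permutations and sign changes preserve it. We normalize it so that $\|e_1\|=1$. A *formula of depth $h$* is a rooted tree whose $N$ leaves are the coordinates. All leaves lie at depth $h$, which can be arranged by padding. Each internal node, or *gate*, $u$ carries a symmetric norm $\|\cdot\|_u$ on vectors indexed by its children. The *value* $x[u]$ is $|x_u|$ at a leaf and $\|(x[c])_c\|_u$ at a gate with children $c$. The value at the root is $\|x\|$.

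A *cascade* is a formula in which all gates of the same depth are identical; compare the iterated products of [ANN+17]. We write $\phi_u(i)$ for the $u$-norm of a vector of $i$ ones.

A *shape* is a vector $k$ of $h$ positive integers, and $|k|=k_1\cdots k_h$. A *$k$-tree* is a subtree containing the root in which every node at depth $j-1$ has exactly $k_j$ children. We identify it with its set of leaves.

**Definition 1.** A *witness* consists of a signal shape $s$, a noise shape $k$, and a $\max(s,k)$-tree $\mathcal T$. Over the gates $u$ of $\mathcal T$ at depth $j-1$, let $\underline\alpha_j$ and $\overline\alpha_j$ be the least and greatest value of $\phi_u(s_j)$, and let $\overline\beta_j$ be the greatest value of $\phi_u(k_j)$. Put

$$\kappa=\frac{\underline\alpha_1\cdots\underline\alpha_h}{\max_{0\le j\le h}\ \overline\alpha_1\cdots\overline\alpha_j\,\overline\beta_{j+1}\cdots\overline\beta_h},\qquad \Lambda(\epsilon)=\max_{\text{witnesses}}\ |k|\min\Big\{1,\ \frac{\kappa^2}{\epsilon^2|s|}\Big\}.$$

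We write $A\lesssim B$ if $A\le c_h(\log N)^{c_h}B$ for a constant $c_h$ that depends only on $h$. We write $A\approx B$ if this holds in both directions.

**Theorem 1.** *Fix $h$. For every formula of depth $h$ and every $0<\epsilon\le1/2$:*

1. *The least dimension of a linear sketch that $(1\pm\epsilon)$-approximates $\|x\|$ on $\mathbb R^N$ is $\approx\Lambda(\epsilon)$.*
2. *For $M\ge(20N)^4$, the one-pass turnstile space and the one-way communication complexity are both $\approx\Lambda(\epsilon)\log M$ bits.*

*Moreover, $\min\{N,\epsilon^{-2}\}\lesssim\Lambda(\epsilon)\le\Lambda(1/2)/\epsilon^2$.*

Since the gates are arbitrary, our algorithms are non-uniform. We count the memory kept between updates and do not charge for computation.

The theorem shows that the fine geometry of the gates is irrelevant. Distorting every gate by a constant factor changes the cost by at most a polylogarithmic factor, however small $\epsilon$ is.

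**Corollary 2.** *(a) For a symmetric norm on $\mathbb R^N$,*

$$\Lambda(\epsilon)=\max_{s\le k\le N}\min\Big\{k,\ \frac{k\,\phi(s)^2}{\epsilon^2s\,\phi(k)^2}\Big\}.$$

*(b) For $\ell_p(\ell_q)$ on $n\times d$ matrices with $1\le p,q\le\infty$, put $r=\min\{p,2\}$. Up to a constant factor, $\Lambda(\epsilon)$ equals*

$$\begin{cases}\min\{nd,\ n^{1-r/p}d^{1-2/q}\epsilon^{-2}\}&\text{if }q\ge2,\\ \min\{nd,\ \epsilon^{-2}\}&\text{if }p\le q<2,\\ \min\{nd,\ n^{1-q/p}d^{1-q/r}\epsilon^{-2q/r},\ n^{1-r/p}\min\{d,n^{q/p}\}^{r/q-1}\epsilon^{-2}\}&\text{if }q<r.\end{cases}$$

*(c) For the $\ell_p$-sum of blocks $\ell_{q_i}^{d_i}$, $i\in[n]$, with $p\ge2$ and all $q_i\ge2$,*

$$\Lambda(\epsilon)\approx\max_{\emptyset\ne I\subseteq[n]}\min\Big\{|I|\min_{i\in I}d_i,\ \ \epsilon^{-2}|I|^{1-2/p}\min_{i\in I}d_i^{1-2/q_i}\Big\}.$$

For example, $\ell_2(\ell_1)$ costs $\min\{nd,\ \sqrt{nd}/\epsilon,\ \min\{d,\sqrt n\}/\epsilon^2\}$, so the exponent of $1/\epsilon$ passes through $2$, $1$ and $0$ as $\epsilon$ decreases. Appendix A proves the corollary and treats $\ell_2(\ell_0)$.

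**Our Approach:** The lower bound keeps the main idea of [LW13]: a planted signal makes the norm respond linearly to a small shift, and Gaussian noise hides that shift. We measure the hiding by Fisher information, as in distributed estimation [BHÖ20]; see [PW12] for a related Gaussian-channel argument. In a one-way protocol, additional noise can only decrease Fisher information. Each signal coordinate may therefore be protected by its own noise tree, and these trees may overlap. This is the source of the hybrid products in $\kappa$. The factor $\log M$ comes from integrating de Bruijn's identity [Sta59] over the scale of the noise.

The algorithm builds on subsampling [IW05], CountSketch [CCF02] and the hashing of whole rows [JW09, AKO11]. It has three parts.

First, at a gate we estimate many children coarsely and few children finely, and we telescope. This is multilevel Monte Carlo [Gil08], which Woodruff, Xie and Zhou [WXZ26] recently used for $\ell_p$ norms. We apply it to one-sided estimates of all top-$k$ sums, which determine every symmetric norm.

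Second, we hash along the tree. An extremal argument chooses the number of buckets at each depth, so that no loss in $\epsilon$ accumulates.

Third, when the gates differ, a small group of leaves can be very noisy without carrying any signal that matters. We show that, unless a witness exists, such groups can be dropped.

## 2 Preliminaries

**Notations.** We assume $N\ge4$ and put $H=1+\lceil\log_2N\rceil$. Operations on shapes are coordinatewise. We write $z^*$ for the decreasing rearrangement of $|z|$, and $\mathrm{top}_k(z)=z_1^*+\dots+z_k^*$.

**Symmetric Norms.** We use the following standard facts; see [Bha97, Chapter IV]. A symmetric norm is monotone in each $|z_i|$. Both $\phi(i)$ and $i/\phi(i)$ are nondecreasing. If $\mathrm{top}_k(z)\le\mathrm{top}_k(z')$ for all $k$, then $\|z\|\le\|z'\|$ (Ky Fan dominance). Splitting $z^*$ into dyadic blocks gives

$$\|z\|\le\sum_{i=1,2,4,\dots}\phi(i)\,z_i^*.\tag{1}$$

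Every formula satisfies $\|x\|_\infty\le\|x\|\le\|x\|_1$.

**Probability.** A sum of independent $[0,1]$-valued variables with mean at most $a/6$ exceeds $a$ with probability at most $2^{-a}$. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. For densities $p,q$ we have $d_{TV}^2\le\int(\sqrt p-\sqrt q)^2$.

**Communication Model.** Alice and Bob hold $x,y\in\{0,\dots,M\}^N$ and share random coins. Alice sends one message, and Bob reports $(1\pm\epsilon)\|x-y\|$. A turnstile algorithm yields such a protocol, with its memory as the message. In every model we require success probability $9/10$ on each input.

**Lemma 1.** *If the leaves of a $k$-tree are colored with $P$ colors, then it contains a monochromatic $\lceil k/P\rceil$-tree.*

*Proof.* Working upward, give each gate the most frequent color among its children. □

**Lemma 2.** *For every nonzero $z\in\mathbb R^N$ there are $a>0$, powers of two $k_j,\beta_j$, and a $k$-tree on which $|z_i|\ge a$, such that $|k|a^2\gtrsim\|z\|_2^2$ and every gate $u$ of the tree at depth $j-1$ has $\beta_j/2<\phi_u(k_j)\le\beta_j$.*

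*Proof.* Put $Z_u=|z_u|$ at a leaf. At a gate of depth $j-1$, let $Z_u(k_j,\dots,k_h)$ be the $k_j$-th largest of the numbers $Z_c(k_{j+1},\dots,k_h)$ over its children $c$, or $0$ if there are too few children. At the root, $\sum_kZ(k)^2=\|z\|_2^2$, and $\sum_{k\in[N]^h}1/|k|\le H^h$. Hence some shape $k'$ has $|k'|Z(k')^2\ge\|z\|_2^2/H^h$. By construction, $|z_i|\ge a:=Z(k')$ on some $k'$-tree.

Let $k_j$ be the largest power of two not exceeding $\lceil k'_j/H^h\rceil$. Color each leaf by the $h$ numbers $\lceil\log_2\phi_u(k_j)\rceil$, where $u$ is its ancestor at depth $j-1$. There are at most $H^h$ colors, so Lemma 1 applies. □

Apply Lemma 2 to the all-ones vector and take $s=k$. This gives a witness with $\kappa\ge2^{-h}$ and $|k|\gtrsim N$, so $\Lambda(\epsilon)\gtrsim\min\{N,\epsilon^{-2}\}$. The inequality $\Lambda(\epsilon)\le\Lambda(1/2)/\epsilon^2$ is immediate from Definition 1.

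## 3 The Sketch

**Theorem 3.** *There is a random matrix with entries in $\{0,\pm1\}$ and $\lesssim\Lambda(\epsilon)$ rows from which $\|x\|$ can be $(1\pm\epsilon)$-approximated, for each $x\in\mathbb R^N$, with probability $0.99$.*

If $\epsilon<N^{-1/2}$, then $\Lambda(\epsilon)\gtrsim N$ and we store $x$. So assume $\epsilon\ge N^{-1/2}$.

Let $T$ be an odd integer of order $\log N$, with a large constant factor depending on $h$. In this section, "with high probability" means with failure probability $N^{O(1)}e^{-\Omega(T)}$. Such events can be intersected over polynomially many choices.

### 3.1 A Single Gate

Fix a symmetric norm on $\mathbb R^n$, where $n\le N$. Let $s$ range over the powers of two up to $n$, and let $l$ range over $0,\dots,\log_2s$.

For each $t\in[T]$, let $[n]=S_{t,0}\supseteq S_{t,1}\supseteq\cdots$ be adapted to a filtration $(\mathcal F_{t,l})_l$. These $T$ filtrations are independent. Given $\mathcal F_{t,l}$, each element of $S_{t,l}$ enters $S_{t,l+1}$ independently with probability $1/2$.

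**Lemma 3.** *Let $z\ge0$ satisfy $\|z\|\le1$, let $\delta\ge N^{-O(1)}$, and fix sets $E_s\subseteq[n]$ with $|E_s|<s$. Suppose that for $i\in S_{t,l}$ we are given $\mathcal F_{t,l}$-measurable numbers $y_{t,s,l}(i)\le z_i$ such that*

$$z_i-y_{t,s,l}(i)\le\delta\sqrt{s2^{-l}}/\phi(s)\qquad\text{whenever }z_i\le1/\phi(s)\text{ and }i\notin E_s.$$

*Then we can compute a number that, with high probability, lies between $\|z\|-102H^3\delta$ and $\|z\|$.*

*Proof.* Fix $t$ and drop it from the notation. For $i\in S_l$, let $y_l(i)$ be the maximum of $0$ and of all $y_{s,l'}(i)$ with $l'\le l$. Put $y_{-1}=0$. For $k\in[n]$ and $\tau\ge0$, let $\lambda=\lfloor\log_2k\rfloor$, let $f(a)=\max\{a-\tau,0\}$, and define

$$F_k(\tau)=\sum_{l=0}^{\lambda}2^l\sum_{i\in S_l}\big(f(y_l(i))-f(y_{l-1}(i))\big).$$

Every term is nonnegative.

For the analysis, assume $z_1\ge z_2\ge\cdots$, so that $z_i\le1/\phi(i)$. Let $G$ be the part of $F_k(\tau)$ that comes from indices $i\le k$. Then $F_k(\tau)\ge G$, with equality if $\tau\ge z_k$. With $d_l(i)=f(z_i)-f(y_l(i))$, summation by parts gives

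$$G-\sum_{i\le k}f(z_i)=\sum_{l<\lambda}2^l\sum_{i\in S_l,\,i\le k}\big(2\cdot\mathbf 1[i\in S_{l+1}]-1\big)\,d_l(i)\ -\ 2^\lambda\sum_{i\in S_\lambda,\,i\le k}d_\lambda(i).\tag{2}$$

Let $s(i)$ be the largest power of two $s\le i$ with $i\notin E_s$. It exists because $E_1$ is empty. If $s(i)=s$, then either $s\le i<2s$ or $i\in E_{2s}$. So at most $3s$ indices have $s(i)=s$.

Put $\psi_k=k/\phi(k)$. For $i\le k$ with $s(i)=s$, we have $1/\phi(s)\le\psi_k/s$. The hypothesis at level $\min\{l,\log_2s\}$ therefore gives

$$0\le d_l(i)\le\delta\psi_k\max\big\{1/s,\ (s2^l)^{-1/2}\big\}.$$

Consider level $l$ of (2), and recall that $\Pr\{i\in S_l\}=2^{-l}$.

- The indices with $s(i)\le2^l$ contribute at most $3H\delta\psi_k$ in expected absolute value. At level $\lambda$ there are no other indices.
- For $l<\lambda$, the remaining indices have independent random signs given $\mathcal F_l$. Their contribution has second moment at most $2^l\sum_s3s\cdot\delta^2\psi_k^2/(s2^l)\le3H\delta^2\psi_k^2$.

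Summing over levels, the expected absolute value of (2) is at most $5H^2\delta\psi_k$. So it is at most $50H^2\delta\psi_k$ with probability $0.9$.

Let $\tau$ range over the multiples of $\delta/n$ in $[0,1+\delta]$, and put

$$\widehat{\mathrm{top}}_k=\min_\tau\big(k\tau+\operatorname{median}_tF_k(\tau)\big).$$

For every $\tau$ we have $k\tau+\sum_{i\le k}f(z_i)\ge\mathrm{top}_k(z)$. At a grid point in $[z_k,z_k+\delta/n]$, the left side is at most $\mathrm{top}_k(z)+\delta$, and $F_k(\tau)=G$. Hence, with high probability,

$$|\widehat{\mathrm{top}}_k-\mathrm{top}_k(z)|\le\Delta\psi_k\quad\text{for all }k,\qquad\text{where }\Delta=51H^2\delta.$$

We output the least norm of a vector $z'$ with $\mathrm{top}_k(z')\ge\widehat{\mathrm{top}}_k-\Delta\psi_k$ for all $k$. The vector $z$ is feasible, so the output is at most $\|z\|$.

The vector $a=(1/\phi(i))_{i\le n}$ has $\mathrm{top}_k(a)\ge\psi_k$, and $\|a\|\le H$ by (1). For any feasible $z'$, the vector $z'^*+2\Delta a$ dominates $z$ in the sense of Ky Fan. Thus $\|z\|\le\|z'\|+2\Delta H$. □

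### 3.2 Queries and Hash Tables

A *query* is a sequence $\omega=(s_j,l_j,\alpha_j)_{j\le h}$, where $s_j,\alpha_j\le N$ are powers of two and $0\le l_j\le\log_2s_j$. There are at most $H^{3h}$ queries. Write $\omega_j$ for the prefix of length $j$.

A node at depth $j$ *fits* $\omega_j$ if, for every $i\le j$, its ancestor $u$ at depth $i-1$ has at least $s_i$ children and satisfies $\alpha_i\le\phi_u(s_i)<2\alpha_i$.

Given a guess $R$ for the norm, and with $\Gamma=204H^3$, define

$$r_j=\frac R{\alpha_1\cdots\alpha_j},\qquad\delta_j=\frac{\epsilon}{2\Gamma^j}\prod_{i\le j}\sqrt{s_i2^{-l_i}},\qquad\sigma=\frac{\delta_hr_h}2,\qquad\rho=2^{-(l_1+\dots+l_h)}.$$

We call $r_j$ the *cap* at depth $j$. A query is *active* if $\delta_h<1$, in which case $\sigma\le r_h$. The sketch will depend only on ratios of these quantities, and hence not on $R$.

Fix an active query and a set $C$ of leaves. Consider a vector supported on the leaves of $C$ below a node $u$. Call it *admissible* if its entries have magnitude at most $\sigma$ and every gate in the subtree of $u$ has value at most its cap. Let $W(u,C)$ be the largest squared Euclidean length of an admissible vector.

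Call $C$ *balanced*, with weights $w_0,\dots,w_{h-1}$ and $w_h=\sigma^2$, if $w_j\le W(u,C)<2w_j$ for every node $u$ at depth $j$ that has a leaf of $C$ in its subtree. For such a set, put

$$B_j=\big\lceil T\max\{1,\ 2^{-l_j}w_{j-1}/w_j\}\big\rceil.$$

Every node other than the root receives $T$ independent *ranks*, with $\Pr\{\text{rank}\ge l\}=2^{-l}$. Given $\omega$ and $\mathbf t\in[T]^h$, a node at depth $j$ *passes* if its $t_j$-th rank is at least $l_j$. It is *kept* if it and all its ancestors other than the root pass.

A *table* for $(\omega,\mathbf t,C)$ gives every node at depth $j\ge1$ a uniform label in $[B_j]$, and every leaf a random sign. It has one cell for each sequence of $h$ labels. The cell stores the signed sum of $x_i$ over the kept leaves $i\in C$ whose root path carries that sequence. The table estimates $x_v$ by the sign of $v$ times the cell of $v$.

**Lemma 4.** *Let $C$ be balanced, and let $v\in C$ be a leaf whose proper ancestors all have values at most their caps. With high probability, if $v$ is kept, then the median estimate from $T$ independent tables is within $\sigma$ of $x_v$.*

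*Proof.* Restrict $x$ to $C$, which can only decrease values. Call a gate *heavy* if its value exceeds its cap, and a leaf *heavy* if its value exceeds $\sigma$. All other nodes are *light*. For a node $u$ at depth $j$, define $\mathcal E(u)$ and $Z(u)$ as follows.

- If $u$ is heavy, $\mathcal E(u)=w_j$ and $Z(u)=1$.
- If $u$ is a light leaf, $\mathcal E(u)=x_u^2$ and $Z(u)=x_u^2/\sigma^2$.
- If $u$ is a light gate, $\mathcal E(u)=\sum_c\mathcal E(c)$ and $Z(u)=B_{j+1}^{-1}\sum_{c\text{ passes}}Z(c)$, where $c$ ranges over the children of $u$.

We claim that $\mathcal E(u)<2w_j$. Let $u$ be a light gate. At each topmost heavy descendant, replace the subvector by an admissible vector of maximum length. This lowers the value of that descendant, so by monotonicity the light nodes above it stay within their caps. The resulting vector is admissible for $u$, and its squared length is at least $\mathcal E(u)$. This proves the claim.

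By induction and the choice of the $B_j$, we have $\mathbb EZ(u)\le\mathcal E(u)/w_j$. Now let $u$ be a light gate at depth $j-1$. The sum $\sum_{c\text{ passes}}\min\{1,Z(c)\}$ has independent terms, and its mean is at most $2^{1-l_j}w_{j-1}/w_j\le2B_j/T$. Since $B_j\ge T$, with high probability this sum is at most $B_j/(100h)$, for all light gates at once. Working upward, we conclude that $Z(u)\le1/(100h)$ at every light gate.

Fix ranks with this property. Every other leaf branches off the path to $v$ at one of the $h$ proper ancestors $u$ of $v$, all of which are light. In each subtree hanging off this path, say that a node *collides* if it is kept and its labels agree with those of $v$ down to its depth. Let $Y$ be the sum of two quantities, taken over all these subtrees:

- the number of colliding topmost heavy nodes;
- $\sigma^{-2}\sum x_i^2$, over the colliding leaves that do not lie at or below a heavy node.

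The labels in these subtrees are independent of the labels on the path. So the definition of $Z$ gives $\mathbb EY\le\sum_uZ(u)\le1/100$.

Thus a topmost heavy node collides with probability at most $0.01$. By Chebyshev's inequality over the signs, the remaining leaves contribute more than $\sigma$ with probability at most $0.01$. Each table is therefore accurate with probability $0.98$, and the lemma follows. □

### 3.3 Separating Signal from Noise

Put $P_0=H^{3h+1}$.

**Lemma 5.** *For each active query there are at most $H^h$ disjoint balanced sets of fitting leaves, called classes, with two properties.*

1. *Every class has $B_1\cdots B_h\lesssim\Lambda(\epsilon)$.*
2. *The fitting leaves outside the classes contain no $\lceil s/P_0\rceil$-tree.*

*Proof.* Put $P_1=hH^{2h}+H^h$ and $\tilde s=\lceil s/(P_0P_1)\rceil$. We will discard at most $P_1$ sets of fitting leaves, none of which contains an $\tilde s$-tree. Property 2 then follows from Lemma 1.

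*Step 1: removing expensive noise.* A *noise type* $\nu=(k,\beta)$ consists of powers of two $k_j,\beta_j\le2^{H-1}$, so there are at most $H^{2h}$ types. Define the amplitude and the load of $\nu$ by

$$a_\nu=\min\Big\{\sigma,\ \min_{0\le j<h}\frac{r_j}{\beta_{j+1}\cdots\beta_h}\Big\},\qquad\mathrm{load}(\nu)=\frac{\rho|k|a_\nu^2}{\sigma^2}.$$

Let $V_\nu$ be the set of fitting leaves whose ancestor $u$ at depth $j-1$ has at least $k_j$ children and satisfies $\phi_u(k_j)\le\beta_j$, for every $j$. Put $\tilde k=\lceil k/h\rceil$ and $n=\max(\tilde s,\tilde k)$.

Suppose that $V_\nu$ contains an $n$-tree. With the shapes $\tilde s$ and $\tilde k$, this tree is a witness. It has $\alpha_j/(P_0P_1)\le\underline\alpha_j\le\overline\alpha_j\le2\alpha_j$ and $\overline\beta_j\le\beta_j$. Since $a_\nu\,\alpha_1\cdots\alpha_j\beta_{j+1}\cdots\beta_h\le R$ for all $0\le j\le h$, we get $\kappa\gtrsim a_\nu/r_h$. We also have $\sigma^2\approx\epsilon^2\rho|s|r_h^2$ and $\rho a_\nu^2\le\sigma^2$. Hence

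$$\mathrm{load}(\nu)\lesssim|\tilde k|\min\{1,\ \kappa^2/(\epsilon^2|\tilde s|)\}\le\Lambda(\epsilon).$$

So there is a threshold $\Lambda'\lesssim\Lambda(\epsilon)$ such that $V_\nu$ contains no $n$-tree whenever $\mathrm{load}(\nu)>\Lambda'$. Call these types *expensive*.

Fix an expensive type. Call the leaves of $V_\nu$ *full*, and call a gate at depth $j-1$ full if it has at least $n_j$ full children. The root is not full. Put a leaf of $V_\nu$ into *part $j$* if its deepest ancestor that is not full lies at depth $j-1$.

In part $j$, every gate at depth $j-1$ has fewer than $n_j$ children in use. If $n_j=\tilde s_j$, this part contains no $\tilde s$-tree, and we discard it. Otherwise it contains no $\tilde k$-tree. By Lemma 1, what remains of $V_\nu$ contains no $k$-tree. Doing this for every expensive type discards at most $hH^{2h}$ sets.

*Step 2: balancing.* Start with the set of remaining leaves. For $j=h-1,\dots,0$ in turn, split each current set $C$ according to $\lfloor\log_2(W(u,C)/\sigma^2)\rfloor$, where $u$ is the leaf's ancestor at depth $j$. The ratio $W(u,C)/\sigma^2$ lies in $[1,N]$. A split at depth $j$ does not change $W$ at depth $j$ or below. We therefore obtain at most $H^h$ balanced sets. Discard those that contain no $\tilde s$-tree. The others are the classes.

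*Step 3: the size of a table.* In a class, some gate $u$ at depth $j-1$ has $\tilde s_j$ children in use. Place admissible vectors of maximum length below these children, and scale by $1/2$. The result is admissible for $u$, because $\phi_u(\tilde s_j)r_j\le2r_{j-1}$. So $w_{j-1}\ge\tilde s_jw_j/8\gtrsim2^{l_j}w_j$. It follows that $B_j\lesssim2^{-l_j}w_{j-1}/w_j$, and hence

$$B_1\cdots B_h\lesssim\rho w_0/\sigma^2.$$

Apply Lemma 2 to an admissible vector of maximum length at the root. We obtain a type $\nu=(k,\beta)$, an amplitude $a$ with $|k|a^2\gtrsim w_0$, and a $k$-tree that lies in both the class and $V_\nu$. Admissibility gives $a\le\sigma$ and $a\prod_{i>j}(\beta_i/2)\le r_j$, so $a_\nu\ge2^{-h}a$. By Step 1, $\nu$ is not expensive. Therefore $\rho w_0/\sigma^2\lesssim\mathrm{load}(\nu)\le\Lambda'$. □

### 3.4 Proof of Theorem 3

The sketch stores $T$ tables for every active query, every class of that query, and every $\mathbf t\in[T]^h$. It also stores a sketch that estimates $\|x\|_2$ within a factor of two [AMS99]. By Lemma 5, it has $\lesssim\Lambda(\epsilon)$ rows.

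A fitting leaf is *bad* for $\omega$ if $\omega$ is active and the leaf lies in no class. A gate that fits $\omega_{j-1}$ is bad for $\omega_{j-1}$ if, for some extension $\omega_j$ that its children fit, at least $s_j/H$ of them are bad for $\omega_j$. Badness does not depend on $x$.

The root is not bad. To see this, note that every bad node has below it a tree of leaves that are bad for one common query, with branching $\lceil s_j/P_0\rceil$ at depth $j-1$. This follows by induction, choosing at each gate the most frequent of the at most $H^{3h}$ queries supplied by its bad children. At the root, such a tree would contradict Lemma 5.

Fix $R$. For each prefix $\omega_j$, each $\mathbf t\in[T]^j$, and each kept node $u$ at depth $j$ that fits $\omega_j$, we define an estimate $y(u)\in[0,r_j]$. Bad nodes get the estimate $0$. Call $u$ *tame* if it and all its ancestors have values at most their caps. We show that, with high probability,

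$$x[u]-\delta_jr_j\le y(u)\le x[u]\qquad\text{whenever $u$ is tame and not bad.}\tag{3}$$

At a leaf, use $0$ if the query is inactive. Otherwise take the absolute value of the estimate in Lemma 4, subtract $\sigma$, and clip to $[0,r_h]$. In both cases (3) holds.

At a gate $u$ of depth $j-1$, run Lemma 3 on $z=(x[c]/r_{j-1})_c$ with $\delta=2\delta_{j-1}/\Gamma$. The set $S_{t,l}$ consists of the children whose $t$-th rank is at least $l$. The inputs are the children's estimates divided by $r_{j-1}$. Multiply the output by $r_{j-1}$ and clip it to $[0,r_{j-1}]$.

Suppose that $u$ is tame and not bad, and that (3) holds for its children. We check the hypotheses of Lemma 3.

- Let $E_s$ consist of the children that are bad for some extension with $s_j=s$. Then $|E_s|<s$.
- Every input is an underestimate. A bad child reports $0$. A child that is not tame reports at most $r_j<x[c]$. For the other children, use (3).
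- If $z_c\le1/\phi_u(s)$, then $c$ is tame. If also $c\notin E_s$, its normalized error is at most $\delta_j/\alpha_j\le\delta\sqrt{s2^{-l}}/\phi_u(s)$.
- Condition on all randomness except the ranks at depth $j$. Let $\mathcal F_{t,l}$ be generated by the $t$-th ranks at depth $j$, truncated at $l$. An input with indices $(t,s,l)$ is then $\mathcal F_{t,l}$-measurable.

To avoid conditioning on the success of the children, apply the lemma to modified inputs, in which any input that violates its requirement is replaced by $z_c$. These inputs are still $\mathcal F_{t,l}$-measurable, and with high probability they equal the actual inputs. Since $102H^3\delta=\delta_{j-1}$, we obtain (3) at $u$.

Finally, $N^{-1/2}\|x\|_2\le\|x\|\le N^{1/2}\|x\|_2$. So the estimate of $\|x\|_2$ yields $O(\log N)$ powers of two, all at most $8N\|x\|$, one of which lies in $[\|x\|,2\|x\|)$. We output the largest root estimate over these guesses $R$.

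A guess $R<\|x\|$ yields at most $R$. A larger guess yields at most $\|x\|$, by (3). The guess in $[\|x\|,2\|x\|)$ yields at least $\|x\|-\epsilon R/2\ge(1-\epsilon)\|x\|$. □

On integer inputs, each row needs $O(\log(MN))$ bits. There are $(2M+1)^N$ possible final vectors. By Newman's argument [New91], some fixed list of $O(N\log M)$ seeds serves each of them with probability $0.9$, so the algorithm need only store an index into this list. This proves the upper bounds of Theorem 1.

## 4 Gaussian Instances

**Definition 2.** An *instance* consists of an $n$-tree $\mathcal T$ for some shape $n$, a set $U\subseteq\mathcal T$ that is a union of $k$-trees, and a Euclidean unit vector $v$ supported on $U$. Let $\pi$ range over the automorphisms of the rooted tree $\mathcal T$. These need not preserve the norm. Let $g_V$ denote a standard Gaussian vector on the coordinates $V$. Put

$$b=\min_\pi\|\pi v\|,\qquad\mu=\max_\pi\mathbb E\|g_{\pi U}\|,\qquad L=\max_\pi\max_{\operatorname{supp}z\subseteq\pi U}\frac{\|z\|}{\|z\|_2},\qquad D=\frac{|k|\,b^2}{\max\{L,\epsilon\mu\}^2}.$$

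Sections 5 and 6 prove lower bounds in terms of $D$. Here we relate $D$ to $\Lambda(\epsilon)$ and prove two lemmas used in both sections.

Write $[k]=[k_1]\times\dots\times[k_h]$. Write $s\circ_jk=(s_1,\dots,s_j,k_{j+1},\dots,k_h)$ and

$$U(s,k)=\bigcup_{j=0}^h[s\circ_jk]\ \subseteq\ [\max(s,k)].$$

This set is a union of $k$-trees. Indeed, take a leaf $i\in[s\circ_jk]$. At its ancestor of depth $a-1$, retain the child leading to $i$ and $k_a-1$ other children from $[k_a]$. Below each of the other children, retain $[k_{a+1}]\times\dots\times[k_h]$. The result is a $k$-tree containing $i$, and the leaves that branch off at depth $a$ lie in $[s\circ_{\min\{a-1,j\}}k]$.

**Lemma 6.** *Some instance has $D\gtrsim\Lambda(\epsilon)$.*

*Proof.* Take an optimal witness $(s,k,\mathcal T)$. Let $\gamma_u(m)=\max_{i\le m}\phi_u(i)/\sqrt i$. By (1), a vector $z$ with at most $m$ nonzero entries satisfies $\|z\|_u\le H\gamma_u(m)\|z\|_2$.

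For a gate at depth $j-1$, round four numbers down to powers of two: $\gamma_u(s_j)$, $\gamma_u(k_j)$, and a maximizing index for each. Color each leaf by these data along its path. There are at most $P=H^{4h}$ colors.

Put $\tilde s=\lceil s/P\rceil$ and $\tilde k=\lceil k/P\rceil$. By Lemma 1 there is a monochromatic $\max(\tilde s,\tilde k)$-tree. We take it as the tree of the instance, with $U=U(\tilde s,\tilde k)$. Denote its common rounded values by $\gamma_j,\gamma_j'$ and its common rounded maximizers by $i_j,i_j'$. Let $j^*$ maximize $\gamma_1\cdots\gamma_j\gamma'_{j+1}\cdots\gamma'_h$, and call the maximum $b^*$.

The set $\pi U$ is a union of $h+1$ trees of shapes $\tilde s\circ_j\tilde k$. Bounding the norm gate by gate on each of them gives

$$L\le(h+1)(2H)^hb^*,\qquad\mu\le\mathbb E\|g_U\|_\infty\cdot\max_\pi\|\mathbf 1_{\pi U}\|\lesssim\max_j\overline\alpha_1\cdots\overline\alpha_j\overline\beta_{j+1}\cdots\overline\beta_h.$$

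Let $v$ be the normalized indicator of the box of shape $\lceil(i\circ_{j^*}i')/P\rceil$, which lies in $U$. Decreasing $m$ by a factor of at most $2P$ decreases $\phi_u(m)/\sqrt m$ by a factor of at most $\sqrt{2P}$. Hence $b\ge(2P)^{-h/2}b^*$.

So $b\gtrsim L$, and $b\gtrsim\gamma_1\cdots\gamma_h\ge2^{-h}\underline\alpha_1\cdots\underline\alpha_h/\sqrt{|s|}$. Substituting into the definition of $D$ proves the lemma. □

Now fix an instance. We have $1\le L\le\sqrt N$, $\mu\le L\sqrt N$ and $b\ge N^{-1/2}$. In particular, $D$ is constant for $\epsilon\le N^{-1/2}$, so we may assume $\epsilon\ge N^{-1/2}$. Put $R=\max\{\mu,L/\epsilon\}$. Then $R\le N$ and $D=|k|b^2/(\epsilon R)^2$.

**Lemma 7.** *For every $\pi$ there are $0\le\theta_0<\theta_1\le62N^{3/2}$ with $\theta_1-\theta_0\le120\epsilon R/b$, and a threshold, with the following property. Let $\chi$ be any diagonal sign matrix and let $\iota\in\{0,1\}$. With probability $0.99$ over $g_{\pi U}$, comparing with the threshold recovers $\iota$ from any $(1\pm\epsilon)$-approximation to $\|g_{\pi U}+\theta_\iota\chi\pi v+e\|$, for any $e$ with $\|e\|\le1$.*

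*Proof.* The function $f(\theta)=\mathbb E\|g_{\pi U}+\theta\chi\pi v\|$ is convex and does not depend on $\chi$. With $b_\pi=\|\pi v\|$, it satisfies $\theta b_\pi\le f(\theta)\le R+\theta b_\pi$.

Take $\theta_0=2R/b_\pi$ and $\theta_1=\theta_0+120\epsilon R/b_\pi$. Then $2R\le f(\theta_0)\le3R$ and $f(0)\le R$. So the slope of $f$ beyond $\theta_0$ is at least $b_\pi/2$, and $f(\theta_1)\ge f(\theta_0)+60\epsilon R$.

Without $e$, the norm has standard deviation at most $L\le\epsilon R$. Also $\|e\|\le\epsilon R$. So with probability $0.99$, the norm is within $11\epsilon R$ of $f(\theta_\iota)$. Since $\epsilon\le1/2$, the threshold $f(\theta_0)+20\epsilon R$ separates the two cases. □

**Lemma 8.** *Suppose that $J_i(V)\ge0$ is defined for $i\in V\subseteq\mathcal T$ and does not increase when $V$ grows. Let $\pi$ be a uniformly random automorphism, and let $K$ be a uniformly random $k$-tree in $\mathcal T$. Then*

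$$\mathbb E\sum_iv_i^2J_{\pi i}(\pi U)\le\frac1{|k|}\,\mathbb E\sum_{i\in K}J_i(K).$$

*Proof.* For $i\in U$, choose a $k$-tree $K_i$ with $i\in K_i\subseteq U$. Then $J_{\pi i}(\pi U)\le J_{\pi i}(\pi K_i)$. The pair $(\pi K_i,\pi i)$ is a uniformly random $k$-tree together with a uniformly random leaf of it. Finally, $\sum_iv_i^2=1$. □

## 5 Lower Bound for Streams

**Theorem 4.** *For every instance and every $M\ge(20N)^4$, a one-way protocol must send $\Omega(D\log M)$ bits.*

*Proof.* Suppose that Alice sends $S$ bits. Let $x$ be uniform on the torus $[0,M)^N$, and give Alice $\lfloor x\rfloor$. All integrals below are with respect to the uniform probability measure on the torus.

Fix the coins for the moment. For $y=x+tg_V\bmod M$, let $q_m(y)$ be the joint density of the message $m$ and of $y$. It is the indicator that $x$ produces $m$, convolved with a Gaussian in the coordinates $V$. Once the other coordinates are fixed, it is either identically zero or smooth and positive. With the convention $0/0=0$, define

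$$J_i(V,t)=\sum_m\int\frac{(\partial_iq_m)^2}{q_m},\qquad i\in V.$$

Enlarging $V$ convolves $q_m$ further, and convolution commutes with $\partial_i$. Since $(a,c)\mapsto a^2/c$ is convex, $J_i(V,t)$ does not increase when $V$ grows.

The heat equation $\partial_tq_m=t\sum_{i\in V}\partial_i^2q_m$ and integration by parts give de Bruijn's identity,

$$\frac d{dt}\Big(-\sum_m\int q_m\ln q_m\Big)=t\sum_{i\in V}J_i(V,t).$$

The expression in parentheses is the entropy of the message given $y$, so it lies in $[0,S\ln2]$.

Take $V=K$, integrate over $N\le t\le M/(6300N^2)$, and average over $K$ and the coins. The ratio of the two endpoints is at least $M^{1/4}$. So some $t$ in this range satisfies

$$t^2\,\mathbb E\sum_{i\in K}J_i(K,t)\le\frac{4S}{\log_2M}.\tag{4}$$

Fix this $t$. Choose $\pi$ and $\chi$ uniformly at random. Under hypothesis $\iota\in\{0,1\}$, give Bob $\lfloor y\rfloor$, where

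$$y=x+t(g_{\pi U}+\theta_\iota\chi\pi v)\bmod M.$$

The added vector has expected $\ell_1$ norm at most $63tN^2$. So some coordinate wraps around with probability at most $0.01$. If none does, then $\lfloor y\rfloor-\lfloor x\rfloor=t(g_{\pi U}+\theta_\iota\chi\pi v+e)$ with $\|e\|\le N/t\le1$.

By Lemma 7, Bob's output identifies $\iota$ with probability at least $0.88$. Hence the two laws of $(m,y)$ have total variation distance at least $0.76$, on average over $\pi$, $\chi$ and the coins.

These two laws are translates of each other by $w=t(\theta_1-\theta_0)\chi\pi v$. By Cauchy–Schwarz along the segment of translation,

$$d_{TV}^2\le\sum_m\int\Big(\sqrt{q_m(y)}-\sqrt{q_m(y-w)}\Big)^2\le\frac14\sum_m\int\frac{\langle w,\nabla q_m\rangle^2}{q_m}.$$

Averaging over $\chi$ removes the cross terms. Lemma 8 and (4) then give

$$0.76^2\le\frac14\Big(\frac{120\epsilon R}b\Big)^2t^2\,\mathbb E\sum_iv_i^2J_{\pi i}(\pi U,t)\le\frac{120^2\,S}{D\log_2M}.\qquad\square$$

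## 6 Lower Bound for Linear Sketches

**Theorem 5.** *For every instance, a linear sketch must have $\Omega(D)$ rows.*

*Proof.* Let $A$ have $S$ rows, and let $A_i$ be its columns. Let $P_V$ be the orthogonal projection onto the row space of $A$ restricted to the columns in $V$. Define the leverage scores

$$J_i(V)=\|P_Ve_i\|_2^2=\sup_w\frac{\langle w,A_i\rangle^2}{\sum_{i'\in V}\langle w,A_{i'}\rangle^2}.$$

They sum to at most $S$, and they do not increase when $V$ grows.

The sketch of $g_{\pi U}+\theta\chi\pi v$ is a function of its image under $P_{\pi U}$. So the two hypotheses of Lemma 7 produce sketches at total variation distance at most $(\theta_1-\theta_0)\|P_{\pi U}\chi\pi v\|_2$. Averaged over $A$, $\pi$ and $\chi$, the distance must be at least $0.78$. Squaring and applying Lemma 8 gives $0.78^2\le(120\epsilon R/b)^2S/|k|=120^2S/D$. □

Theorems 4 and 5, together with Lemma 6, complete the proof of Theorem 1.

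For a cascade, automorphisms preserve the norm. We may then choose $v$ with $b=L$ and skip the coloring in Lemma 6. For $\ell_p$ with fixed $p>2$, taking $U=[N]$ gives $L=1$ and $\mu=O(N^{1/p})$. This recovers both lower bounds of [LW13] with no logarithmic loss, although our bound in bits needs a larger $M$.

## References

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[ANN+17] A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten. Approximate near neighbors for general symmetric norms. In *STOC*, 2017.

[BBC+17] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

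[BHÖ20] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[CM05] G. Cormode and S. Muthukrishnan. Space efficient mining of multigraph streams. In *PODS*, 2005.

[Gan15] S. Ganguly. Taylor polynomial estimator for estimating frequency moments. In *ICALP*, 2015.

[Gil08] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[IW05] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[JST11] H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *PODS*, 2011.

[JW09] T. S. Jayram and D. P. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.

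[KNW10] D. M. Kane, J. Nelson, and D. P. Woodruff. An optimal algorithm for the distinct elements problem. In *PODS*, 2010.

[LNW26] H. Lin, H.-A. Nguyen, and D. P. Woodruff. On sketching trimmed statistics. *Proc. ACM Manag. Data*, 4(2), 2026.

[LW13] Y. Li and D. P. Woodruff. A tight lower bound for high frequency moment estimation with small error. In *APPROX-RANDOM*, 2013.

[New91] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39(2), 1991.

[PW12] E. Price and D. P. Woodruff. Applications of the Shannon-Hartley theorem to data streams and sparse recovery. In *ISIT*, 2012.

[Sta59] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2), 1959.

[WXZ26] D. P. Woodruff, S. Xie, and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

## A Application to Cascaded Moments

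*Proof of Corollary 2.* (a) If $s\le k$, then $\kappa=\phi(s)/\phi(k)$. If $s>k$, then $\kappa=1$, and replacing $s$ by $k$ does not decrease the value. For the top-$m$ norm, $\phi(i)=\min\{i,m\}$, which gives the entry in Table 1.

(b) Raising $k_1$ to $s_1$ never decreases the value, so assume $\eta=k_1/s_1\in[1,n]$. Put $\lambda=s_2/k_2\in[1/d,d]$. For given $\eta$ and $\lambda$, the largest possible $|k|$ is $nd/\max\{1,\lambda\}$, up to constant factors from rounding. The value of the witness is $\min\{|k|,Q/\epsilon^2\}$, where

$$Q=\frac\eta\lambda\min\{1,\ \lambda^{1/q}\eta^{-1/p}\}^2\le\eta^{1-a/p}\lambda^{a/q-1}\qquad\text{for every }a\in[0,2].$$

If $q\ge2$, take $a=2$. The bound is largest, and is attained, at $\lambda=1/d$, with $\eta=n$ if $p\ge2$ and $\eta=1$ otherwise.

If $p\le q<2$, take $a=q$. Then $Q\le1$, with equality at $\eta=\lambda=1$.

If $q<r$, take $a=r$. Then $Q\le n^{1-r/p}\lambda^{r/q-1}$. For $1\le\lambda\le\min\{d,n^{q/p}\}$ this is attained, at $\eta=n$ if $p\ge2$ and at $\eta=\lambda^{p/q}$ otherwise. Smaller $\lambda$ does not help. Neither does larger $\lambda$, because $Q\le n/\lambda$. It remains to maximize

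$$\min\{nd/\lambda,\ n^{1-r/p}\lambda^{r/q-1}\epsilon^{-2}\}$$

over this interval. The first term decreases in $\lambda$ and the second increases. So the maximum is the least of three numbers: the first term at the left endpoint, the common value at the crossing point, and the second term at the right endpoint. These are the three terms stated.

(c) Let $I$ be the set of blocks used by a witness. Then $|k|\le|I|\min_{i\in I}d_i$. Since $\underline\alpha_j^2\le s_j$,

$$\frac{|k|\kappa^2}{|s|}\le\frac{k_1^{1-2/p}k_2}{\overline\beta_2^{\,2}}\le|I|^{1-2/p}\min_{i\in I}d_i^{1-2/q_i}.$$

Conversely, any $I$ contains a subset $I'$ with $|I'|\ge|I|/H$ on which $d\le d_i<2d$ for some integer $d$. Use these blocks, with $s=(1,1)$ and $k=(|I'|,d)$. □

For fixed finite $p$ and $q$, the lower bounds in (b) lose no logarithmic factor. Take $U=U(s,k)$ and choose $v$ with $b=L$. Then $L\ge\|\mathbf 1_{[s]}\|/\sqrt{|s|}$, and Jensen's inequality gives $\mu=O(\|\mathbf 1_U\|)$. Hence $D=\Omega(\Lambda(\epsilon))$.

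Finally, consider $\ell_2(\ell_0)(A)=(\sum_i\|A_i\|_0^2)^{1/2}$, where $\|A_i\|_0$ counts the nonzero entries in row $i$. The $\Omega(\sqrt n/\epsilon)$ bound of [LW13] uses $O(\sqrt n)$ columns. With more columns we obtain the right exponent of $\epsilon$.

**Corollary 6.** *There is an absolute constant $c$ such that, for $n\ge2$, $\epsilon\le1/2$ and $d\ge(n/\epsilon)^c$, a one-pass turnstile algorithm that $(1\pm\epsilon)$-approximates $\ell_2(\ell_0)$ on $n\times d$ matrices needs $\Omega(\sqrt n\,\epsilon^{-2}\log(n/\epsilon))$ bits. For every $d$, space $\sqrt n\,\epsilon^{-2}\,\mathrm{polylog}(ndM/\epsilon)$ suffices.*

*Proof.* Put $d_0=\lceil\max\{\sqrt n,\epsilon^{-2}\}\rceil$ and $M_0=(20nd_0)^4$. By Theorem 4 and the preceding remark, the one-way problem for $\ell_2(\ell_1)$ on $n\times d_0$ matrices with entries in $\{0,\dots,M_0\}$ needs $\Omega(\sqrt n\,\epsilon^{-2}\log M_0)$ bits. Let each player write every entry in unary, using $M_0$ columns. The $\ell_1$ distance between two rows becomes their $\ell_0$ distance, which proves the lower bound.

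The upper bound combines known tools. Let $p_i=\|A_i\|_0/\|A\|_0$, so that $\ell_2(\ell_0)(A)=\|A\|_0\|p\|_2$. Estimate $\|A\|_0$ by [KNW10], and draw $m$ independent uniformly random nonzero entries by [JST11]. The fraction of pairs of samples that lie in the same row has mean $\|p\|_2^2$ and variance $O(\|p\|_2^2/m^2+\|p\|_3^3/m)$. Since $\|p\|_3\le\|p\|_2$ and $\|p\|_2\ge n^{-1/2}$, the relative variance is $O(n/m^2+\sqrt n/m)$. So $m=O(\sqrt n/\epsilon^2)$ samples suffice. □
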